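# Optimal Query Bounds for Smooth Derivative-Free Optimization with Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a smooth function on $\mathbb R^d$ from noisy function values. Every query carries its own noise, which has a bounded conditional $p$-th moment for some $p\in(1,2]$. Let $q=p/(p-1)$.

For nonconvex functions in high dimension, we show that finding an $\varepsilon$-stationary point takes $\Theta(d^{1+q/2}\varepsilon^{-2-2q})$ queries. For strongly convex functions with Hölder smoothness $\beta>2$, the minimax error after $T$ queries is $\Theta\big((d^{1+q/2}/T)^{\frac{2(\beta-1)}{\beta q}}\big)$. Neither bound hides a logarithmic factor.

When $p=2$, the lower bounds hold for i.i.d. Gaussian noise. They show that the known nonconvex rate $d^2\varepsilon^{-6}$ is optimal, and they close the $d^{1-2/\beta}$ gap in the strongly convex case. When $p<2$, they use martingale noise. Our approach adapts the directional moment analysis and rare-spike instances of Tajdini, Scarlett and Jamieson for heavy-tailed linear bandits.

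## 1 Introduction

In many optimization problems, the only access to the objective is an experiment that returns one noisy number. Examples include tuning a physical device and testing a product on live users. The random conditions of one experiment cannot be replayed at a second point, so the noise does not cancel in finite differences. Outcomes such as revenue and delay may also have infinite variance.

For smooth objectives and finite variance, this problem has been studied since [PT90]. The sharpest general upper bounds are those of [ACPT24], and two of them lack matching lower bounds. For highly smooth strongly convex functions, the gap is polynomial in the dimension. For nonconvex functions, the best lower bound we know of misses even the exponent of the accuracy. Work on infinite variance has concentrated on oracles that reuse one noise sample at two points, and [KSL+23] leaves one-point feedback for future work.

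Our starting point is a recent study of heavy-tailed linear bandits [TSJ25]. It measures the moments of a one-sample least-squares estimator direction by direction, and its lower bounds hide the signal in rare spikes of constant $p$-th moment. A smooth function is nearly linear on a small ball, so these ideas apply locally. The main difficulty is to show that an optimizer cannot gain by querying outside that ball, even over a long nonconvex descent.

### 1.1 Problem Statement

Fix $p\in(1,2]$ and $q=p/(p-1)$. In round $t=1,\dots,T$, a possibly randomized algorithm selects $x_t\in\mathbb R^d$ and receives
$$y_t=f(x_t)+\eta_t .$$
It then outputs a point $\hat x$. We call the noise *admissible* if
$$\mathbb E[\eta_t\mid\mathcal G_t]=0,\qquad \mathbb E[|\eta_t|^p\mid\mathcal G_t]\le\sigma^p,$$
where $\mathcal G_t$ contains everything generated before $\eta_t$, including $x_t$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm of multilinear forms.

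**Nonconvex functions.** The class $\mathcal N$ contains all $f$ with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$. The goal is $|\nabla f(\hat x)|\le\varepsilon$. Define
$$T^\star=\frac{L\Delta}{\varepsilon^2}\; d^{1+q/2}\Big(\frac{L\sigma}{\varepsilon^2}\Big)^{q}.$$

**Strongly convex functions.** Let $\beta>2$, $\ell=\lceil\beta\rceil-1$ and $L\ge3\alpha$. The class $\mathcal S_\beta$ contains all $\alpha$-strongly convex $f$ with $L$-Lipschitz gradient, minimizer in the unit ball, and
$$\|D^\ell f(x)-D^\ell f(x')\|\le H|x-x'|^{\beta-\ell}.\tag{1}$$
The error is $\mathbb E f(\hat x)-\min f$. Define
$$A_T=\sigma\Big(\frac{d^{1+q/2}}{T}\Big)^{1/q},\qquad E^\star=\frac{H^{2/\beta}}{\alpha}A_T^{2(\beta-1)/\beta}.$$

Unless stated otherwise, constants depend only on $p$ and $\beta$.

### 1.2 Contributions

We show that $T^\star$ is the query complexity of $\mathcal N$ and that $E^\star$ is the minimax error of $\mathcal S_\beta$, up to constants, in the ranges stated in Theorems 1–4.

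- **Nonconvex lower bound:** We construct functions that force an algorithm to solve $\Omega(L\Delta/\varepsilon^2)$ linear problems of dimension $\Omega(d)$ in sequence. Each is visible only within distance $O(\varepsilon/L)$ in the relevant coordinates. To our knowledge, the resulting bound is new even for Gaussian noise.
- **Strongly convex lower bound:** A radial perturbation of a quadratic gives the exact dimension dependence for every $\beta>2$. For Gaussian noise it raises the known factor $d$ to $d^{2-2/\beta}$.
- **Matching upper bounds:** A gradient method that clips the observed scalar difference attains both rates with $O(d)$ work per query. Its dimension dependence is $d^{1+q/2}$, where an analysis based on the norm of the gradient estimate leads to $d^q$.

**Table 1.** Dependence on $d$, $\varepsilon$ and $T$. The bound marked † is inherited from the strongly convex case.

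| Paper | Setting | Upper bound | Lower bound |
|---|---|---|---|
| [ACPT24], [Sha13] | queries on $\mathcal N$, $p=2$ | $d^2\varepsilon^{-6}$ | $d^2\varepsilon^{-4}$ † |
| [ACPT24] | error on $\mathcal S_\beta$, $p=2$ | $d^{2-2/\beta}T^{-\frac{\beta-1}{\beta}}$ | $d\,T^{-\frac{\beta-1}{\beta}}$ |
| This work | queries on $\mathcal N$, $p\in(1,2]$ | $d^{1+q/2}\varepsilon^{-2-2q}$ (Theorem 4) | same (Theorem 2) |
| This work | error on $\mathcal S_\beta$, $p\in(1,2]$ | $(d^{1+q/2}/T)^{\frac{2(\beta-1)}{\beta q}}$ (Theorem 3) | same (Theorem 1) |

### 1.3 Related Work

Kernel-weighted gradient estimates and the rate $T^{-(\beta-1)/\beta}$ are due to [PT90]. Explicit dimension dependence was developed in [BP16, APT20, NG22, ACPT24]. For $\beta=2$ and finite variance, the lower bound $d/\sqrt T$ is in [Sha13]. When the Hessian is Lipschitz in *Frobenius* norm, the minimax error is $dT^{-2/3}$ [YWH+24]. That condition is stronger than (1). Recent lower bounds for bandit convex optimization [RH26] concern a different function class.

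For first-order nonconvex optimization, tight lower bounds come from chains of hidden directions [CDHS20] and from oracles that rarely reveal the next link [ACD+23, ZKV+20]. We borrow the principle of sequential discovery, but need a different chain. Heavy-tailed derivative-free methods with two-point feedback appear in [KSL+23, ECZ+26, LL26].

The closest work in technique is [TSJ25], which builds on [BCL13, CKJ21]. With $p=1+\epsilon$, its regret bound has dimension exponent $\frac{1+3\epsilon}{2(1+\epsilon)}=\frac12+\frac1q$, the exponent of $d$ in $A_T$. It does not consider smooth convex optimization or stationary points.

## 2 Lower Bounds

We first explain why the usual constructions fall short. The strongly convex instances of [APT20, ACPT24] add a separate bump in each coordinate. One query can then probe all the bumps at full strength, which reveals too much.

Nonconvex chains such as that of [CDHS20] have a similar weakness. With $N$ links of unit length, they respond to the next hidden direction throughout a ball of radius about $\sqrt N$. A long probe therefore amplifies the signal while the noise stays fixed.

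Both of our constructions confine the signal to a small ball, and both reduce to one game. Let $\pi_k$ be $N(0,I_k/k)$ conditioned on $|\theta|\le2$. This event has probability at least $3/4$, so the conditioning at most doubles any probability. In particular, a $\chi^2$ Chernoff bound gives
$$\pi_k(|\theta|<1/2)\le2e^{-k/4}.\tag{2}$$
In the game, $\theta\sim\pi_k$. A learner adaptively picks $w_1,\dots,w_n$ in the unit ball and observes $a\langle\theta,w_t\rangle+\eta_t$. It then lists vectors $\hat w_1,\dots,\hat w_J$ in the unit ball.

**Lemma 1.** *For each $\kappa\in(0,1]$ there is $c_\kappa=c(p,\kappa)>0$ with the following property. If $k\ge1/c_\kappa$ and $0<a\le\sigma$, there is a noise rule, admissible for every $\theta$, such that every learner with*
$$n\le c_\kappa k^{1+q/2}(\sigma/a)^q\qquad\text{and}\qquad J\le e^{c_\kappa k}$$
*satisfies $\mathbb P(\max_j\langle\theta,\hat w_j\rangle\ge\kappa)\le1/4$. For $p=2$, the noise is i.i.d. $N(0,\sigma^2)$.*

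*Proof.* Let $\mathcal E$ be the event in the statement. Write $c=c_\kappa$ and take $c\le\kappa^2/64$.

**The case $p=2$.** We use a Gaussian-prior argument in the style of [RT10]. Under the unconditioned prior, the posterior is $N(\bar\theta,\Sigma)$ with
$$\Sigma^{-1}=kI+(a/\sigma)^2\sum_tw_tw_t^\top.$$
Hence $\operatorname{tr}\Sigma\ge k^2/\operatorname{tr}\Sigma^{-1}\ge1/(1+c)$, and $\mathbb E|\bar\theta|^2=1-\mathbb E\operatorname{tr}\Sigma\le c$.

Given the data, each $\langle\theta-\bar\theta,\hat w_j\rangle$ is centered Gaussian with variance at most $1/k$. Markov's inequality and a union bound give, under $\pi_k$,
$$\mathbb P(\mathcal E)\le2\big(4c/\kappa^2+Je^{-\kappa^2k/8}\big)\le1/4.$$

**The noise for $p<2$.** As in [TSJ25], rare spikes carry the signal. Here they carry only the part that the learner cannot already predict.

Let $B_t\in\{0,1\}$ indicate a spike. We give the learner the *extended transcript* $(w_s,B_s,B_s\langle\theta,w_s\rangle)_s$. Let $\mu_t$ be the posterior mean of $a\langle\theta,w_t\rangle$ given this transcript before round $t$, or zero if the posterior is undefined. Put
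$$R_t=a\langle\theta,w_t\rangle-\mu_t,\qquad \rho_t=\min\{1,(2|R_t|/\sigma)^q\}.$$
Draw $B_t\sim\mathrm{Ber}(\rho_t)$ and return $\mu_t+B_tR_t/\rho_t$, with $0/0=0$. This value is a function of the extended transcript. We may therefore treat the learner as a rule defined on all extended transcripts.

The noise is $R_t(B_t/\rho_t-1)$. It is centered, and it vanishes if $\rho_t\in\{0,1\}$. Otherwise, since $q(p-1)=p$, its conditional $p$-th moment is
$$|R_t|^p\big(\rho_t^{1-p}(1-\rho_t)^p+1-\rho_t\big)\le2|R_t|^p\rho_t^{1-p}=2(\sigma/2)^p\le\sigma^p .$$

**Spikes remain rare.** Almost surely, the posterior lives on an affine subspace, where its density is $e^{-k|\theta|^2/2}$ times a log-concave function. This holds initially, and both kinds of update preserve it:

- If $B_t=0$, the density is multiplied by $(1-(2|R_t|/\sigma)^q)_+$, which is log-concave in $\theta$.
- If $B_t=1$, the density is restricted to a hyperplane on which $\rho_t$ is constant.

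For any such measure, the Brascamp–Lieb inequality [BL76] states that $\operatorname{Var}\langle\theta,w\rangle\le|w|^2/k$. Exponential tilts of the measure have the same form. The conditional log-moment generating function of $R_t$ therefore has second derivative at most $a^2/k$, so $R_t$ is centered sub-Gaussian with that variance proxy. Setting $\rho_0=(a/(\sigma\sqrt k))^q\le1/2$, we obtain
$$\mathbb E\rho_t^2\le C\rho_0^2,\qquad n\rho_0\le ck.$$

**Change of measure.** Let $\mathbb Q$ be the law of the game when the $B_t$ are instead i.i.d. $\mathrm{Ber}(\rho_0)$, independent of $\theta$. The chain rule gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\sum_{t\le n}\mathbb E\frac{(\rho_t-\rho_0)^2}{\rho_0(1-\rho_0)}\le C'n\rho_0\le C'ck.$$

To bound $\mathbb Q(\mathcal E)$, first use the unconditioned Gaussian prior. The learner sees $M=\sum_tB_t$ exact linear measurements of $\theta$. Let $\Pi$ project onto the span of the measured directions, and put $M_0=\kappa^2k/16$. The event $\mathcal E$ requires one of three events.

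1. $M>M_0$. This has probability at most $e^{(e-1)n\rho_0-M_0}\le e^{-M_0/2}$.
2. $M\le M_0$ and $|\Pi\theta|\ge\kappa/2$. Given the spike times, Gram–Schmidt shows that $k|\Pi\theta|^2$ is stochastically dominated by $\chi^2_M$. The probability is at most $2^{M_0/2}e^{-M_0}\le e^{-M_0/2}$.
3. $\langle\theta-\Pi\theta,\hat w_j\rangle\ge\kappa/2$ for some $j$. Given the transcript, $\theta-\Pi\theta\sim N(0,(I-\Pi)/k)$. The probability is at most $Je^{-\kappa^2k/8}\le e^{-M_0/2}$.

Thus $\mathbb Q(\mathcal E)\le6e^{-\kappa^2k/32}$ under $\pi_k$. By data processing,
$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal E))}\le\frac{C'ck+\log2}{\kappa^2k/32-\log6}\le\frac14$$
for small enough $c$ and $k\ge1/c$. ∎

For both constructions, fix a smooth nonincreasing $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$.

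### 2.1 Strongly Convex Functions

**Theorem 1.** *There are constants $c,d_0>0$, and a number $T_0$ depending only on $(p,\beta,\alpha,L,H,\sigma)$, such that the following holds for $d\ge d_0$ and $T\ge T_0d^{1+q/2}$. Every algorithm has error at least $cE^\star$ for some $f\in\mathcal S_\beta$ and some admissible noise. For $p=2$, the noise is i.i.d. Gaussian.*

*Proof.* Let $W(x)=x\varphi(|x|^2)$, so that $|W|\le1$. For $|\theta|\le2$, consider the map $x\mapsto\langle\theta,W(x)\rangle$.

Its $j$-th derivative at a point along $j$ directions depends only on the span of $\theta$, the point and those directions. This span has dimension at most $j+2$. By rotation invariance, the norm of that derivative is bounded independently of $d$. Hence some constant $C_1\ge2$ bounds both the Hessian of the map and its Hölder constant in (1).

Apply Lemma 1 with $k=d$ and $\kappa=1/4$. Set
$$a=c_\kappa^{1/q}A_T,\qquad r=(C_1a/H)^{1/\beta},\qquad f_\theta(x)=\alpha|x|^2-a\langle\theta,W(x/r)\rangle.$$
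For large enough $T_0$, we have $a\le\sigma$, $r\le1$ and $C_1a/r^2=Hr^{\beta-2}\le\alpha$. The Hessian of $f_\theta$ then lies between $\alpha I$ and $3\alpha I$. Condition (1) holds because $C_1ar^{-\beta}=H$.

The point $x^\star=a\theta/(2\alpha r)$ has norm at most $a/(\alpha r)\le r/2$. On that ball $W(x/r)=x/r$, so $x^\star$ is the minimizer. Thus $f_\theta\in\mathcal S_\beta$.

After subtracting the known quadratic, a query $x_t$ is a query $w_t=-W(x_t/r)$ in the game. Our choice of $a$ permits $n=T$. Let $\hat\theta=2\alpha r\hat x/a$, and list the single vector $\hat\theta/|\hat\theta|$ (zero if $\hat\theta=0$).

If $|\theta|\ge1/2$ and $|\hat\theta-\theta|\le1/8$, this vector has inner product at least $1/4$ with $\theta$. By Lemma 1 and (2), $|\hat\theta-\theta|>1/8$ with probability at least $1/2$. Averaging over $\theta$ and using strong convexity,
$$\mathbb E[f_\theta(\hat x)-f_\theta(x^\star)]\ge\frac12\cdot\frac\alpha2\Big(\frac a{16\alpha r}\Big)^2\ge cE^\star.\qquad∎$$

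### 2.2 Nonconvex Functions

**Theorem 2.** *There are constants $c,C>0$ with the following property. Suppose that*
$$\varepsilon^2\le cL\min\{\Delta,\sigma\}\qquad\text{and}\qquad d\ge C\frac{L\Delta}{\varepsilon^2}\log T^\star.$$
*For every algorithm with $T\le cT^\star$ queries, there are $f\in\mathcal N$ and admissible noise such that $\mathbb P(|\nabla f(\hat x)|\le\varepsilon)\le1/2$. For $p=2$, the noise is i.i.d. Gaussian.*

*Proof sketch.* Split the variables into one large block $w$ and $N\asymp L\Delta/\varepsilon^2$ small blocks. Small block $j$ has a shallow well at the origin and a deep well at a hidden point $u_j$. Blind search almost never detects the deep well.

We remove each shallow well with a two-part perturbation, which is active only when all earlier blocks sit in their deep wells. The first part pulls $w$ toward a fresh direction $\theta_j$, and it is visible only while $w$ is small. The second part pulls block $j$ toward $u_j$, and it is exactly zero until $w$ is aligned with $\theta_j$.

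An algorithm must therefore win the game of Lemma 1 before it learns anything about $u_j$. The small blocks record its progress, so the same large block can be reused in all $N$ games. Each game has amplitude $a\asymp\varepsilon^2/L$, which gives $T^\star$ queries in total. Appendix B contains the full proof. ∎

## 3 Proposed Algorithm and Upper Bounds

Let $\xi$ be uniform on $[-1,1]$. Fix a polynomial $K$ with $\mathbb E[\xi K(\xi)]=1$ and $\mathbb E[\xi^jK(\xi)]=0$ for $2\le j\le\ell$. It exists because the monomials are linearly independent. Put $\bar K=\max_{[-1,1]}|K|$. For the class $\mathcal N$, we use $\beta=2$, $\ell=1$, $H=L$ and $K(\xi)=3\xi$.

> **Algorithm 1: Clipped-difference gradient descent**
>
> **Input:** closed convex set $\mathcal X\ni0$, radius $r$, level $\nu$, step sizes $\gamma_t$, iteration count $n$.
>
> **Initialization:** $x_1=0$ and $\Lambda=6\sigma\nu^{1/p}$.
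>
> **For** $t=1,\dots,n$:
> 1. Draw $z$ uniformly from the unit sphere and, independently, $\xi$ uniformly from $[-1,1]$.
> 2. Query $x_t+r\xi z$ and $x_t-r\xi z$. Let $Y$ be the first answer minus the second.
> 3. Set $g_t=\frac d{2r}K(\xi)\operatorname{clip}_{[-\Lambda,\Lambda]}(Y)\,z$.
> 4. Let $x_{t+1}$ be the projection of $x_t-\gamma_tg_t$ onto $\mathcal X$.

Without clipping, $g_t$ is the estimator of [BP16, APT20]. The vector $dz$ equals $(\mathbb Ezz^\top)^{-1}z$, the least-squares weight of [TSJ25] for the uniform design on the sphere. It has norm $d$, but its component in any fixed direction has root mean square $\sqrt d$. The clipping bias depends only on these components, which allows a lower threshold than a norm-based analysis would.

**Lemma 2.** *Suppose that $\nabla f$ is $L$-Lipschitz, (1) holds, and $r|\nabla f(x_t)|/\sqrt d+Lr^2\le\sigma$. Let $\delta=3\bar K\sigma\sqrt d\,\nu^{-1/q}/r$. Conditionally on the earlier iterations,*
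$$|\mathbb Eg_t-\nabla f(x_t)|\le\bar KHr^{\beta-1}+\delta,\qquad\mathbb E|g_t|^2\le d\nu\delta^2.$$

**Theorem 3.** *There is $T_0$, depending only on $(p,\beta,\alpha,L,H,\sigma)$, such that the following holds for all $d$ and $T\ge T_0d^{1+q/2}$. With suitable parameters, Algorithm 1 uses at most $T$ queries, and a weighted average of its iterates has error at most $CE^\star$ for every $f\in\mathcal S_\beta$ and all admissible noise.*

**Theorem 4.** *Suppose that $\varepsilon^2\le L\min\{\Delta,\sigma,d\sigma^2/\Delta\}$. With suitable parameters, Algorithm 1 uses at most $CT^\star$ queries. For every $f\in\mathcal N$ and all admissible noise, a uniformly random iterate satisfies $|\nabla f(\hat x)|\le\varepsilon$ with probability at least $3/4$.*

*Proof sketch.* By Lemma 2, averaging $d\nu$ estimates reduces their fluctuation to the clipping bias $\delta$. For Theorem 3, we take $d\nu\asymp T$ and balance the two biases through $r$. For Theorem 4, we make both biases of order $\varepsilon$. Then $d\nu$ iterations act as one gradient step, and $O(L\Delta/\varepsilon^2)$ such steps suffice. Appendix A gives the parameters and full proofs. ∎

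The hypotheses of Theorem 2 imply those of Theorem 4, since they give $d\sigma^2/\Delta\ge L\sigma^2/\varepsilon^2\ge\sigma$. The bounds therefore match throughout the range of Theorem 2.

**Computational complexity.** Each iteration takes $O(d)$ time and memory. The estimator of [TSJ25] computes a robust mean for every direction in a cover. In Euclidean geometry, one scalar truncation serves all directions at once.

### 3.1 Special Cases

**Finite variance.** Setting $p=q=2$ gives the following.

**Corollary 1.** *Under i.i.d. $N(0,\sigma^2)$ noise, in the ranges of Theorems 1–4, the query complexity of $\mathcal N$ is $\Theta(d^2\sigma^2L^3\Delta/\varepsilon^6)$. The minimax error of $\mathcal S_\beta$ is $\Theta\big(\alpha^{-1}H^{2/\beta}(\sigma^2d^2/T)^{(\beta-1)/\beta}\big)$.*

**Lipschitz Hessian.** For $p=2$ and $\beta=3$, the error is $d^{4/3}T^{-2/3}$. Compared with [YWH+24], measuring Hessian continuity in operator norm instead of Frobenius norm costs exactly a factor of order $d^{1/3}$.

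**Strong convexity with $\beta=2$.** The proof of Theorem 3 applies with $H=L$ and gives error $O(A_TL/\alpha)$. The proof of Theorem 1 applies with $r=(C_1a/\alpha)^{1/2}$ and gives $\Omega(A_T)$. For bounded condition number, the minimax error is thus $\Theta(\sigma d^{1/2+1/q}T^{-1/q})$.

## 4 Conclusion

We determined the cost of smooth optimization from one-point feedback for every moment order in $(1,2]$, for nonconvex and for highly smooth strongly convex objectives.

Three cases remain outside our results. First, for $p<2$ our hard noise depends on past queries, and faster rates may be possible when its law depends only on the current query. Second, the nonconvex lower bound needs $d\gtrsim(L\Delta/\varepsilon^2)\log T^\star$. Third, for strongly convex functions with $\beta=2$, our bounds differ by the condition number.

## References

- [ACD+23] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
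- [ACPT24] A. Akhavan, E. Chzhen, M. Pontil, A. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. *JMLR* 25(370), 2024.
- [APT20] A. Akhavan, M. Pontil, A. Tsybakov. Exploiting higher order smoothness in derivative-free optimization and continuous bandits. *NeurIPS*, 2020.
- [BCL13] S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 2013.
- [BL76] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 1976.
- [BP16] F. Bach, V. Perchet. Highly-smooth zero-th order online optimization. *COLT*, 2016.
- [CDHS20] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- [CKJ21] R. Camilleri, J. Katz-Samuels, K. Jamieson. High-dimensional experimental design and kernel bandits. *ICML*, 2021.
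- [ECZ+26] T. El Bakkali, E. M. Chayti, Q. Zhang, I. Rahali, O. Saadi. Stochastic zeroth-order optimization under heavy-tailed noise. arXiv:2605.17394, 2026.
- [KSL+23] N. Kornilov, O. Shamir, A. Lobanov, D. Dvinskikh, A. Gasnikov, I. Shibaev, E. Gorbunov, S. Horváth. Accelerated zeroth-order method for non-smooth stochastic convex optimization problem with infinite variance. *NeurIPS*, 2023.
- [LL26] Z. Liu, L. Luo. Zeroth-order nonconvex nonsmooth optimization with heavy-tailed noise. arXiv:2605.24513, 2026.
- [NG22] V. Novitskii, A. Gasnikov. Improved exploitation of higher order smoothness in derivative-free optimization. *Optimization Letters*, 2022.
- [PT90] B. Polyak, A. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, 1990.
- [RH26] N. Rajaraman, Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
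- [RT10] P. Rusmevichientong, J. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 2010.
- [Sha13] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.
- [TSJ25] A. Tajdini, J. Scarlett, K. Jamieson. Improved regret bounds for linear bandits with heavy-tailed rewards. arXiv:2506.04775, 2025.
- [YWH+24] Q. Yu, Y. Wang, B. Huang, Q. Lei, J. Lee. Stochastic zeroth-order optimization under strongly convexity and Lipschitz Hessian: minimax sample complexity. *NeurIPS*, 2024.
- [ZKV+20] J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, S. Sra. Why are adaptive methods good for attention models? *NeurIPS*, 2020.

## Appendix A. Upper Bound Proofs

### A.1 Proof of Lemma 2 (Gradient Estimate)

Write $x=x_t$ and $\bar Y=f(x+r\xi z)-f(x-r\xi z)$. Admissibility gives $\mathbb E[Y\mid z,\xi]=\bar Y$.

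**Smoothing bias.** This step is standard [ACPT24]. Let $U$ be uniform on the unit ball and independent of $\xi$. The divergence theorem gives $\mathbb E[zf(x+hz)]=\frac hd\mathbb E\nabla f(x+hU)$ for all real $h$. By the symmetry of $z$,
$$\mathbb E\Big[\frac d{2r}K(\xi)\bar Yz\Big]=\mathbb E[\xi K(\xi)\nabla f(x+r\xi U)].$$
Expand $\nabla f$ around $x$ to order $\ell-1$. The constant term contributes $\nabla f(x)$. The term of order $i\in\{1,\dots,\ell-1\}$ carries the factor $\mathbb E[\xi^{i+1}K(\xi)]=0$. By (1), the remainder contributes at most $\bar KHr^{\beta-1}$.

**Clipping bias.** Smoothness and Minkowski's inequality give
$$\mathbb E[|Y|^p\mid z,\xi]^{1/p}\le G(z):=2\sigma+2r|\langle\nabla f(x),z\rangle|+Lr^2.$$
For a unit vector $e$, we have $\mathbb E\langle e,z\rangle^2=1/d$ and $\mathbb E\langle e,z\rangle^4\le3/d^2$. The hypothesis of the lemma therefore implies $(\mathbb EG^4)^{1/4}\le6\sigma$.

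Clipping changes $Y$ by at most $|Y|^p\Lambda^{1-p}$. By Cauchy–Schwarz and $2p\le4$, the resulting bias in direction $e$ is at most
$$\frac{\bar Kd}{2r}\Lambda^{1-p}\,\mathbb E\big[|\langle e,z\rangle|G^p\big]\le\frac{\bar K\sqrt d}{2r}(6\sigma)^p\Lambda^{1-p}=\delta.$$
Taking the supremum over $e$ and adding the smoothing bias proves the first claim.

**Second moment.** The square of the clipped value is at most $|Y|^p\Lambda^{2-p}$. Hence
$$\mathbb E|g_t|^2\le\Big(\frac{\bar Kd}{2r}\Big)^2(6\sigma)^p\Lambda^{2-p}=\frac{9\bar K^2\sigma^2d^2\nu^{1-2/q}}{r^2}=d\nu\delta^2.\qquad∎$$

### A.2 Proof of Theorem 3 (Strongly Convex Upper Bound)

Let $\mathcal X$ be the unit ball, and set
$$n=\lfloor T/2\rfloor,\quad\nu=\frac nd,\quad r=\Big(\frac{A_T}H\Big)^{1/\beta},\quad\gamma_t=\frac4{\alpha(t+1)},\quad\hat x=\frac{\sum_{t\le n}tx_t}{\sum_{t\le n}t}.$$
On $\mathcal X$ we have $|\nabla f|\le2L$, so Lemma 2 applies once $T_0$ is large enough. Here $\delta\le CA_T/r=CHr^{\beta-1}$. The bias is thus at most $B:=C'Hr^{\beta-1}$, and $\mathbb E|g_t|^2\le n\delta^2$.

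Let $x^\star$ be the minimizer and $e_t=\mathbb E|x_t-x^\star|^2$. We combine nonexpansiveness of the projection, strong convexity, and the inequality $B|x_t-x^\star|\le B^2/\alpha+\frac\alpha4|x_t-x^\star|^2$. This gives
$$\mathbb Ef(x_t)-f(x^\star)\le\frac{e_t-e_{t+1}}{2\gamma_t}-\frac\alpha4e_t+\frac{\gamma_tn\delta^2}2+\frac{B^2}\alpha.$$
After multiplication by $t$, the first two terms become $\frac\alpha8[t(t-1)e_t-t(t+1)e_{t+1}]$, which telescopes to a nonpositive sum. Summing and applying Jensen's inequality,
$$\mathbb Ef(\hat x)-f(x^\star)\le\frac{4\delta^2+B^2}\alpha\le\frac{C''H^2r^{2\beta-2}}\alpha=C''E^\star.\qquad∎$$

### A.3 Proof of Theorem 4 (Nonconvex Upper Bound)

Let $\mathcal X=\mathbb R^d$, and set
$$r=\frac\varepsilon{60L},\quad\nu=\Big(\frac{10800\,L\sigma\sqrt d}{\varepsilon^2}\Big)^q,\quad\gamma_t=\gamma=\frac4{Ld\nu},\quad n=\Big\lceil\frac{100\Delta}{\gamma\varepsilon^2}\Big\rceil.$$
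Since $\bar K=3$, we have $\bar KLr=\delta=\varepsilon/20$. The quantity inside the ceiling is at least one. Hence $n\gamma\varepsilon^2\le200\Delta$ and $2n\le CT^\star$.

Write $f^\star=\inf f$. Let $S$ be the first $t\le n$ with $f(x_t)-f^\star>30\Delta$, or $S=n+1$ if there is none. For $t<S$, smoothness gives $|\nabla f(x_t)|^2\le60L\Delta$. The assumption on $\varepsilon$ then implies
$$\frac{r|\nabla f(x_t)|}{\sqrt d}+Lr^2\le\frac\sigma{\sqrt{60}}+\frac\sigma{3600}\le\sigma.$$
Lemma 2 therefore applies. On $\{t<S\}$, conditionally on the past,
$$\mathbb Ef(x_{t+1})\le f(x_t)-\frac\gamma2|\nabla f(x_t)|^2+\frac\gamma2\Big(\frac\varepsilon{10}\Big)^2+\frac{L\gamma^2}2d\nu\delta^2=f(x_t)-\frac\gamma2|\nabla f(x_t)|^2+\frac{\gamma\varepsilon^2}{100}.$$
Summing over $t<S$ yields
$$\mathbb E[f(x_S)-f^\star]+\frac\gamma2\,\mathbb E\sum_{t<S}|\nabla f(x_t)|^2\le3\Delta.$$
The first term gives $\mathbb P(S\le n)\le1/10$. For $\hat t$ uniform on $\{1,\dots,n\}$, the second gives
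$$\mathbb P\big(\hat t<S,\ |\nabla f(x_{\hat t})|>\varepsilon\big)\le\frac{6\Delta}{\gamma n\varepsilon^2}\le\frac6{100}.$$
The total failure probability is less than $1/4$. ∎

## Appendix B. Proof of Theorem 2 (Nonconvex Lower Bound)

### B.1 The Construction

Write $x=(w,v_1,\dots,v_N)\in\mathbb R^k\times(\mathbb R^m)^N$. The hidden parameters are unit vectors $u_j\in\mathbb R^m$ and vectors $\theta_j\in\mathbb R^k$ with $|\theta_j|\le2$. Let $b\in(0,1]$ be an absolute constant fixed below, and put $\tau=b^3/4$.

The wells are
$$V_j(v)=\tfrac12|v|^2-P_j(v),\qquad P_j(v)=\Psi(\langle u_j,v\rangle)\,\varphi(|v|^2/16),$$
where $\Psi(t)=\int_0^t\min\{1,2(t'-\tau)_+\}\,dt'$. The gates are
$$\chi_j(x)=\varphi(16D_j^2),\qquad D_j^2=|w|^2+\sum_{i<j}|v_i-u_i|^2+|v_j|^2.$$
Thus $\chi_j=1$ when $D_j\le1/8$, and $\chi_j=0$ when $D_j\ge1/4$.

The closed supports of the gates are pairwise disjoint. Indeed, gate $j$ requires $|v_j|\le1/4$, while every later gate requires $|v_j-u_j|\le1/4$.

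Let $\zeta(t)=1-\varphi(8t)$, which is $0$ for $t\le1/32$ and $1$ for $t\ge1/8$. Define
$$h_j(x)=\chi_j(x)\Big[b\langle\theta_j,w\rangle+b^3\,\zeta\big(\langle\theta_j,w\rangle/b\big)\langle u_j,v_j\rangle\Big],$$
$$F(x)=\tfrac12|w|^2+\sum_{j=1}^NV_j(v_j)-\sum_{j=1}^Nh_j(x).$$

The first two derivatives of $\chi_j$ are bounded by absolute constants. On its support, the bracket and its first two derivatives are $O(b)$. By disjointness, the value, gradient and Hessian of $\sum_jh_j$ are all bounded by $C_0b$, where $C_0$ is absolute.

We fix $b$ small enough that
$$C_0b+3\tau\le\tfrac1{12},\qquad 2\tau+b^2\sup|\zeta'|\le\tfrac b8.\tag{3}$$

**Lemma 3.** *The gradient of $F$ is $L_0$-Lipschitz for an absolute constant $L_0\ge1$, and $F(0)-\inf F\le N$. If all $|\theta_j|\ge1/2$ and $|\nabla F(x)|\le\tau$, then $|v_j|\le2$ and $\langle u_j,v_j\rangle>\tau$ for every $j$.*

*Proof.* The wells act on separate blocks, $\Psi'$ is bounded and $2$-Lipschitz, and $P_j$ vanishes for $|v|\ge4$. This gives the smoothness claim. Also $F(0)=0$ and $V_j(v)\ge\frac12|v|^2-|v|\ge-\frac12$. Hence $\inf F\ge-N/2-C_0b\ge-N$.

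Now suppose that $|\nabla F(x)|\le\tau$, and put $\omega=C_0b+\tau$. Then
$$|w|^2+\sum_j|\nabla V_j(v_j)|^2\le\omega^2.\tag{4}$$
Since $\Psi\ge0$, $0\le\Psi'\le1$ and $\varphi'\le0$, the radial derivative of $V_j$ at $v$ is at least $|v|-1$. So (4) forces $|v_j|<2$.

With $t_j=\langle u_j,v_j\rangle$, we then have $\nabla V_j(v_j)=v_j-\Psi'(t_j)u_j$. There are three cases.

1. If $t_j\ge\tau+\frac12$, then $\nabla V_j(v_j)=v_j-u_j$.
2. If $t_j\le\tau$, then $\nabla V_j(v_j)=v_j$.
3. Otherwise, $\nabla V_j(v_j)=v_j-2(t_j-\tau)u_j$, which has norm $|v_j-2\tau u_j|$.

In cases 2 and 3,
$$|v_j|\le\omega+2\tau\le\tfrac1{12}\qquad\text{and}\qquad\langle u_j,\nabla V_j(v_j)\rangle\le\tau.\tag{5}$$

It suffices to show that every block is in case 1. If not, let $j$ be the first exception. By (4) and (5), $D_j^2\le2/144<1/64$. In a neighborhood of $x$, gate $j$ therefore equals one and all other gates vanish. Thus
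$$\nabla_wF(x)=w-b\theta_j-b^2t_j\,\zeta'\big(\langle\theta_j,w\rangle/b\big)\theta_j.$$
Taking the inner product with $\theta_j$ and using (3),
$$\langle\theta_j,w\rangle\ge\tfrac b4-2\tau-b^2\sup|\zeta'|\ge\tfrac b8.$$
The factor $\zeta$ in $h_j$ consequently equals one. By (5),
$$\langle u_j,\nabla_{v_j}F(x)\rangle\le\tau-b^3=-3\tau,$$
which contradicts $|\nabla F(x)|\le\tau$. ∎

### B.2 Scaling

Set
$$\lambda=\frac{L_0\varepsilon}{\tau L},\quad s=\frac{L\lambda^2}{L_0},\quad N=\Big\lfloor\frac\Delta s\Big\rfloor,\quad m=\Big\lfloor\frac d{2N}\Big\rfloor,\quad k=d-Nm\ge\frac d2,$$
and let $f(x)=sF(x/\lambda)$. By Lemma 3, $f\in\mathcal N$. Moreover, $|\nabla f(x)|\le\varepsilon$ if and only if $|\nabla F(x/\lambda)|\le\tau$. From now on, we divide all queries by $\lambda$.

We will apply Lemma 1 with
$$a=sb,\qquad\kappa=b/32,\qquad n_0=\big\lfloor c_\kappa k^{1+q/2}(\sigma/a)^q\big\rfloor.$$
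For small $c$, the assumption on $\varepsilon$ gives $1\le N\le L\Delta/\varepsilon^2$ and $a\le\sigma$. For large $C$, the assumption on $d$ gives $m,k\ge\frac C4\log T^\star$. It also gives $k\ge1/c_\kappa$ and $n_0\ge1$, so that $Nn_0$ is within constant factors of $T^\star$.

Decreasing $c$ and increasing $C$ if needed, we obtain for all $T\le cT^\star$ that
$$T+1\le\frac{Nn_0}4,\qquad n_0\le e^{c_\kappa k},\qquad(T+1)Ne^{-m\tau^2/32}+2Ne^{-k/4}\le\frac16.\tag{6}$$

Draw the $u_j$ uniformly from the sphere and the $\theta_j$ from $\pi_k$, all independently. Treat the algorithm's output as query $T+1$, and let it query $0$ forever afterwards.

### B.3 An Idealized Oracle

The idealized oracle keeps a stage counter $j$, initially $1$. A query $x$ *unlocks* the current stage $j\le N$ if $\chi_j(x)>0$ and $\langle\theta_j,w\rangle\ge b/32$. In that case the counter increases by one before the query is answered.

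With the resulting value of $j$, the answer is $sF^{(j)}(x)$ plus noise, where
$$F^{(j)}(x)=\tfrac12|x|^2-\sum_{i<j}\big(P_i(v_i)+h_i(x)\big)-b\,\chi_j(x)\langle\theta_j,w\rangle.$$
The last term is omitted when $j=N+1$.

Unlocking queries and queries in stage $N+1$ receive independent $N(0,\sigma^2)$ noise, which is admissible for every $p\le2$. All other queries receive the noise of Lemma 1 for the parameter $\theta_j$ and the query vector $-\chi_j(x)w$. That noise rule is restarted in each stage.

**Most stages are long.** Let $T_j$ be the number of queries submitted in stage $j$, including the one that unlocks it. Put $T_j=\infty$ if the stage never starts or never ends.

Nothing before stage $j$ depends on $\theta_j$. This includes the answer to the query that unlocked stage $j-1$, because $\chi_j$ vanishes there. Condition on this past and on $(u_i,\theta_i)_{i<j}$. Then $\chi_j$ is known, as is every term of $F^{(j)}$ except the last.

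A learner in the game of Lemma 1 can thus simulate the algorithm for $n_0$ queries as though none of them unlocked the stage. It lists the $w$-components of those queries with $\chi_j>0$, all of which lie in the unit ball. The simulated queries agree with the idealized run up to and including the unlocking query. Lemma 1 gives $\mathbb P(T_j\le n_0)\le1/4$.

If all $N$ stages are unlocked within $T+1\le Nn_0/4$ queries, at least $3N/4$ of them have $T_j\le n_0$. By Markov's inequality,
$$\mathbb P(\text{stage }N+1\text{ is reached by query }T+1)\le1/3.\tag{7}$$

**Hidden wells are not found by chance.** Call a query *lucky* if it is answered with counter value $j$ and some $i\ge j$ satisfies $|v_i|\le4$ and $\langle u_i,v_i\rangle>\tau$.

While the counter is at most $i$, neither the answers nor the unlocking decisions use $u_i$. For a fixed unit vector $e$, the spherical cap bound states that $\mathbb P(\langle u_i,e\rangle\ge t)\le e^{-mt^2/2}$. A union bound gives
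$$\mathbb P(\text{one of the first }T+1\text{ queries is lucky})\le(T+1)Ne^{-m\tau^2/32}.\tag{8}$$

### B.4 Completing the Proof

If a query $x$ is answered with counter value $j$ and is not lucky, then $F^{(j)}(x)=F(x)$. This is immediate for $j=N+1$. For $j\le N$, we check the three groups of omitted terms.

- For $i\ge j$, $P_i(v_i)=0$ by the definition of a lucky query.
- For $i>j$, $h_i(x)=0$. Otherwise $|v_j-u_j|\le1/4$, which would make the query lucky.
- The second part of $h_j$ vanishes, because $\chi_j(x)=0$ or $\langle\theta_j,w\rangle<b/32$.

Equip $f$ with the idealized oracle's noise until the first lucky query, and with independent Gaussian noise from then on. This rule is admissible for every value of the hidden parameters. For $p=2$, it is i.i.d. Gaussian throughout. The real and idealized runs can be coupled to coincide until the first lucky query.

Suppose that no query is lucky, all $|\theta_j|\ge1/2$, and stage $N+1$ is not reached. Then the output violates either $|v_N|\le2$ or $\langle u_N,v_N\rangle>\tau$. By Lemma 3, it is not $\varepsilon$-stationary for $f$.

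Combining (2) and (6)–(8), the success probability is at most $1/3+1/6=1/2$ on average over the hidden parameters. It is therefore at most $1/2$ for some fixed choice of them. ∎
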